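# A Short Proof of the Linear-Time PTAS for the Bayesian Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian thresholding bandit problem, a learner spends $Q$ adaptive queries on $n$ Bernoulli arms with Beta priors and then guesses which means exceed $1/2$. Peng, Qin, Wei and Zhou showed that a policy whose expected accuracy is within $\epsilon$ of the optimum can be found in time $\exp(O(\epsilon^{-2}\ln^4\epsilon^{-1}))+O(Q)$. We give a short, elementary proof of their theorem. We replace each arm's label by the majority of its first $O(\epsilon^{-2})$ samples, put a price on queries, and treat the arms one at a time. The proof also reduces the exponential term to a polynomial. For uniform priors, the case treated in the original proof, the entire running time is $O(Q)$.

## 1 Introduction

The thresholding bandit problem is a multi-armed bandit problem in which every arm must be classified as above or below a threshold, using a fixed number of samples [Locatelli et al., 2016]. It models crowdsourced labeling, where an arm is an item and a sample is a worker's vote. Chen et al. [2015] introduced the Bayesian version (BTBP), in which the means have known priors and the objective is the expected fraction of correct labels. Dynamic programming solves it exactly, but over exponentially many states.

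Peng et al. [2020] obtained a polynomial-time approximation scheme (PTAS). Their main theorem says that, for $Q\ge n$ and $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$, an additively $\epsilon$-optimal policy can be found in time $\exp(O(\epsilon^{-2}\ln^4\epsilon^{-1}))+O(Q)$. Their proof, the only one we know, is written for uniform priors, with a remark that it extends to Beta priors. It passes through three restricted classes of policies (bounded, buffered and partitioned), each with its own simulation argument. It also needs a smoothness lemma for the optimum as a function of the budget, concentration under negative association, and a dynamic program over the joint states of many arms.

In this paper we prove the theorem with one simulation and a dynamic program for a single arm. The first step is to change the target: we predict the majority of an arm's first $T$ samples, which rarely differs from its label. For this target, stopping after $T$ queries loses nothing, so truncation needs no separate analysis. We then impose the budget only in expectation, which separates the arms, and restore the hard budget by a Chernoff bound. Four short lemmas settle the case of a common prior. A fifth allows a different prior on every arm.

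**Related Works on Budgeted Bayesian Bandits.** The tools we combine are known. Relaxing a bandit constraint to its expectation and pricing it goes back to Whittle [1988]. Guha and Munagala [2007, 2013] developed the method of projecting a policy onto single arms, optimizing the single-arm policies by a search over prices, and running them in sequence. They obtain constant-factor approximations for several objectives. Mixing two policies to meet a constraint exactly is classical [Beutler and Ross, 1985], as is backward induction for sequential tests [Arrow et al., 1949].

The work closest in method is Guha [2026]. He truncates single-arm policies and thins them at random to fit a hard budget, and our Lemma 5 uses the same thinning. His objective is to select one good arm, and his ratio tends to $1-1/e$. For crowdsourced labeling, Hu and Frazier [2016] give a Lagrangian upper bound and an index policy that they evaluate numerically. Zhang and Frazier [2021] bound optimality gaps as $n\to\infty$ for finite-horizon problems with per-period budgets, including a labeling problem.

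Predicting a majority from some of the votes has been studied for its own sake [Ertekin et al., 2012; Bhatt et al., 2026]. Here it is a device for capping the queries per arm, an idea that is also the starting point of Peng et al. [2020]. Our contribution is to assemble these ideas into a short proof.

**Organisation.** Section 2 sets up the problem. Section 3 states and proves the theorem. Section 4 discusses what remains open.

## 2 Bayesian Thresholding Bandit Problem

There are $n$ independent arms. Arm $i$ has a hidden mean $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$, with known parameters, and a label $z_i=\mathbf 1[\theta_i>1/2]$. It also has a *tape* of bits that are i.i.d. Bernoulli$(\theta_i)$ given $\theta_i$. A query to the arm reveals the next bit of its tape.

A policy $f$ with budget $Q$ makes at most $Q$ adaptive queries on every run and then guesses all the labels. Its value $\mathsf{val}_Q(f)$ is the expected fraction of correct guesses, and $\mathrm{OPT}(Q)$ is the largest possible value. Policies may toss coins and may leave queries unused. Neither option changes $\mathrm{OPT}(Q)$.

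### 2.1 Standard Facts

If an arm with prior $\mathrm{Beta}(\alpha,\beta)$ has shown $a$ ones and $b$ zeros, its next bit is one with probability
$$p(a,b)=\frac{\alpha+a}{\alpha+\beta+a+b}. \tag{1}$$

We use two textbook inequalities for a sum $Y$ of $k$ independent $[0,1]$-valued random variables [Dubhashi and Panconesi, 2009, Chapter 1].

- *Hoeffding's bound.* For $x\ge0$, each of the events $Y-\mathbb EY\ge kx$ and $Y-\mathbb EY\le -kx$ has probability at most $e^{-2kx^2}$.
- *Chernoff's bound.* If $\mathbb EY\le\nu$ and $0<\delta<1$, then $\Pr[Y>(1+\delta)\nu]\le e^{-\delta^2\nu/3}$.

### 2.2 Notations

Arithmetic operations (including rounding), table lookups and biased coin tosses take unit time. We assume $\epsilon\le1/2$, since otherwise random guessing suffices.

We fix a constant $B\ge 1$ with $\alpha_i+\beta_i\le B$ for all $i$, and let the constants in $O(\cdot)$ depend on it. The dependence is polynomial, and $B=2$ for uniform priors. Some dependence on the priors is also needed to extend the construction of Peng et al. [2020], which caps the queries per arm by a function of $\epsilon$. Under a $\mathrm{Beta}(s,s)$ prior with $s$ large, a policy with such a cap has value near $1/2$, whereas $\mathrm{OPT}(Q)\to1$ as $Q\to\infty$.

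Throughout, we set
$$\delta=\epsilon/9,\qquad T=\left\lceil (6B+23)^2/\delta^2\right\rceil,\qquad q=Q/n .$$

## 3 The Linear-Time PTAS via Single-Arm Tests

This section proves the following theorem.

**Theorem 1** *Let $Q\ge n$ and $Q\ge Q_0$, where $Q_0=4T\delta^{-2}\ln\delta^{-1}=O(\epsilon^{-4}\ln\epsilon^{-1})$. A policy $F$ with budget $Q$ and*
$$\mathsf{val}_Q(F)\ge\mathrm{OPT}(Q)-\epsilon$$
*can be found, and executed, in time $O(\epsilon^{-14}\ln\epsilon^{-1})+O(Q)$. If all arms have the same prior, the time is $O(Q)$.*

Compared with Theorem 1 of Peng et al. [2020], this asks for less budget and takes less time.

Section 3.1 changes the target to the majority label. Section 3.2 splits an optimal policy into single-arm tests. Section 3.3 computes nearly optimal tests, and Section 3.4 turns them back into a policy. Section 3.5 adds up the losses.

### 3.1 Majority Labels

The *majority label* $m_i$ is $1$ if more than half of the first $T$ bits on tape $i$ are ones, and $0$ otherwise. It is defined whether or not those bits are ever queried.

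**Lemma 2** *For every arm, $\Pr[m_i\ne z_i]\le\delta$.*

*Proof.* Hoeffding's bound, applied conditionally on $\theta_i$, gives
$$\Pr[m_i\ne z_i]\le\mathbb E\,e^{-2T(\theta_i-1/2)^2}.$$
For the uniform prior this is at most $\int_{\mathbb R}e^{-2Tx^2}dx=\sqrt{\pi/(2T)}\le\delta$.

For a general prior, we bound its density $\rho$ on $I=[1/4,3/4]$. On this interval,
$$\frac{|\rho'(x)|}{\rho(x)}=\left|\frac{\alpha_i-1}{x}-\frac{\beta_i-1}{1-x}\right|\le4(B+2).$$
Since $\int_I\rho\le1$, we get $\max_I\rho\le\min_I\rho+\int_I|\rho'|\le 2+4(B+2)$. Splitting the expectation according to whether $\theta_i\in I$, we obtain
$$\Pr[m_i\ne z_i]\le(4B+10)\sqrt{\frac{\pi}{2T}}+e^{-T/8}\le\frac{6B+23}{\sqrt T}\le\delta. \qquad\square$$

### 3.2 Single-Arm Tests

**Definition 1** *A* test *is a randomized procedure that reads at most $T$ bits of one tape, in order, and outputs a bit. A* plan *$\tau=(\tau_1,\dots,\tau_n)$ assigns a test to each arm, with independent coins. Its accuracy and cost are*
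$$\mathsf{acc}(\tau)=\frac1n\sum_{i=1}^n\Pr[\tau_i\text{ outputs }m_i],\qquad \mathsf{cost}(\tau)=\frac1n\sum_{i=1}^n\mathbb E[\text{number of bits read by }\tau_i].$$

**Lemma 3** *Some plan $\sigma$ has $\mathsf{cost}(\sigma)\le q$ and $\mathsf{acc}(\sigma)\ge\mathrm{OPT}(Q)-\delta$.*

*Proof.* Let $f$ be an optimal policy. Write $N_i$ for its number of queries to arm $i$ and $g_i$ for its guess. The test $\sigma_i$ uses its own coins to generate all the other arms from their priors. It then runs $f$, answering queries to arm $i$ from the real tape. If it reads $T$ real bits, it stops and outputs $m_i$, which it now knows. If $f$ finishes earlier, it outputs $g_i$.

The simulated run, if continued to the end, is distributed as a true run of $f$. The test reads at most $N_i$ bits, and $\sum_i\mathbb EN_i\le Q$, so $\mathsf{cost}(\sigma)\le q$. The test outputs $m_i$ whenever $g_i=m_i$. By Lemma 2, this has probability at least $\Pr[g_i=z_i]-\delta$. Averaging over $i$ proves the accuracy bound. $\square$

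### 3.3 Pricing the Queries

**Lemma 4** *Suppose the arms have $K$ distinct priors, listed with their multiplicities. Given $c\ge0$, we can compute in time $O(KT^2\ln(T/\delta))$ a plan $\tau$, specified by one test per prior, such that $\mathsf{cost}(\tau)\le c$ and $\mathsf{acc}(\tau)\ge\mathsf{acc}(\sigma)-\delta$ for every plan $\sigma$ of cost at most $c$.*

*Proof.* For a price $\lambda\in[0,1]$, the objective $\mathsf{acc}-\lambda\,\mathsf{cost}$ can be maximized for each arm separately, by backward induction. Suppose the arm has shown $a$ ones and $b$ zeros. Let $h(a,b)$ be the conditional probability that its majority label is $1$, and let $V(a,b)$ be the best expected payoff from this point on. For $a+b=T$ we have $h=\mathbf 1[a>b]$ and $V=1$. For $a+b<T$, with $p=p(a,b)$ from (1),
$$
\begin{aligned}
h(a,b)&=p\,h(a+1,b)+(1-p)\,h(a,b+1),\\
V(a,b)&=\max\bigl\{h(a,b),\ 1-h(a,b),\ -\lambda+p\,V(a+1,b)+(1-p)\,V(a,b+1)\bigr\}.
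\end{aligned}
$$
The three options are to output $1$, to output $0$, and to read another bit. The maximizing choices define a plan $\tau^\lambda$ that maximizes $\mathsf{acc}-\lambda\,\mathsf{cost}$ over all plans. The same backward pass computes the expected number of bits read, so we obtain $\tau^\lambda$ and
$$d_\lambda=\mathsf{cost}(\tau^\lambda)-c$$
in time $O(KT^2)$. By optimality, every plan $\sigma$ of cost at most $c$ satisfies
$$\mathsf{acc}(\tau^\lambda)\ge\mathsf{acc}(\sigma)+\lambda d_\lambda. \tag{2}$$

If $d_0\le0$, return $\tau^0$. Otherwise $d_0>0\ge d_1$, because at price $1$ no bit is worth reading. Bisect $[0,1]$, keeping this sign pattern at the endpoints. After $O(\ln(T/\delta))$ steps we have prices $u<v$ with $d_u>0\ge d_v$ and $v-u\le\delta/T$.

Choose $w\in[0,1]$ with $wd_u+(1-w)d_v=0$. On each arm independently, let $\tau$ follow $\tau^u$ with probability $w$ and $\tau^v$ otherwise. Then $\mathsf{cost}(\tau)=c$. By (2) and $d_u\le T$,
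$$\mathsf{acc}(\tau)-\mathsf{acc}(\sigma)\ge wu\,d_u+(1-w)v\,d_v=-(v-u)\,w\,d_u\ge-\delta.\qquad\square$$

### 3.4 One-Pass Policy

**Definition 2** *The* one-pass policy *$F_\tau$ of a plan $\tau$ visits the arms in order. At arm $i$, independently with probability $3\delta$, it skips the arm and guesses $0$. Otherwise it runs $\tau_i$ and guesses the output. If a test asks for a query after the budget $Q$ is spent, the policy stops and guesses $0$ for all unfinished arms.*

**Lemma 5** *If $Q\ge Q_0$ and $\mathsf{cost}(\tau)\le(1+2\delta)q$, then $\mathsf{val}_Q(F_\tau)\ge\mathsf{acc}(\tau)-5\delta$.*

*Proof.* First run $F_\tau$ with no limit on the budget. Its expected fraction of correct labels is at least $\mathsf{acc}(\tau)-4\delta$: skipping loses at most $3\delta$, and passing from $m_i$ to $z_i$ loses at most $\delta$ by Lemma 2.

In this run, the numbers of queries $L_1,\dots,L_n$ to the arms are independent and lie in $[0,T]$. Moreover,
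$$\sum_i\mathbb EL_i\le(1-3\delta)(1+2\delta)Q\le(1-\delta)Q.$$
Apply Chernoff's bound to the variables $L_i/T$ with $\nu=(1-\delta)Q/T$. Since $(1+\delta)\nu\le Q/T$,
$$\Pr\Bigl[\sum_iL_i>Q\Bigr]\le\exp\Bigl(-\frac{\delta^2(1-\delta)Q}{3T}\Bigr)\le\exp\Bigl(-\frac{\delta^2Q}{4T}\Bigr)\le\delta .$$
Enforcing the budget changes the run only on this event, so it loses at most another $\delta$. $\square$

### 3.5 The Linear-Time PTAS

*Proof of Theorem 1 for a common prior.* Apply Lemma 4 with $K=1$ and $c=q$. By Lemma 3, the resulting plan has $\mathsf{acc}(\tau)\ge\mathrm{OPT}(Q)-2\delta$. By Lemma 5,
$$\mathsf{val}_Q(F_\tau)\ge\mathrm{OPT}(Q)-7\delta\ge\mathrm{OPT}(Q)-\epsilon.$$
Computing $\tau$ takes time $O(T^2\ln(T/\delta))=O(\epsilon^{-4}\ln\epsilon^{-1})=O(Q)$. Executing $F_\tau$ takes constant time per arm and per query, which is $O(Q)$ in total. $\square$

This covers the uniform case. When the priors differ, we only need to reduce their number.

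**Lemma 6** *For some $K=O(T^4/\delta^2)$, we can in time $O(K+n)$ replace every arm's prior by one of at most $K$ representative Beta priors, so that the accuracy and the cost of every plan each change by at most $\delta$.*

*Proof.* Write $s=\alpha+\beta$, $\mu=\alpha/s$ and $t=a+b$. Then (1) reads $p=(\mu s+a)/(s+t)$. As $t$ is a nonnegative integer,
$$\left|\frac{\partial p}{\partial\mu}\right|=\frac{s}{s+t}\le1,\qquad\left|\frac{\partial p}{\partial s}\right|=\frac{|\mu t-a|}{(s+t)^2}\le\frac{t}{(s+t)^2}\le1 .$$
Divide the range $(0,1)\times(0,B]$ of $(\mu,s)$ into $K$ grid cells of side $\delta/(2T^2)$. Bucket the arms by cell, and choose one prior from each occupied cell as its representative.

Each $p(a,b)$ then changes by at most $\delta/T^2$. Coupling the two tapes bit by bit, the first $T$ bits under a prior and under its representative agree except with probability $\delta/T$. When they agree, a test with the same coins makes the same moves and faces the same majority label. Hence its success probability changes by at most $\delta/T$, and its expected number of reads by at most $\delta$. $\square$

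*Proof of Theorem 1 in general.* Pass to the representative priors of Lemma 6. Under them, the plan of Lemma 3 has cost at most $q+\delta$ and accuracy at least $\mathrm{OPT}(Q)-2\delta$, where $\mathrm{OPT}$ still refers to the true priors. Lemma 4 with $c=q+\delta$ therefore returns a plan $\tau$ of cost at most $q+\delta$ and accuracy at least $\mathrm{OPT}(Q)-3\delta$.

Now return to the true priors. By Lemma 6 and $q\ge1$,
$$\mathsf{cost}(\tau)\le q+2\delta\le(1+2\delta)q,\qquad\mathsf{acc}(\tau)\ge\mathrm{OPT}(Q)-4\delta .$$
Lemma 5 gives $\mathsf{val}_Q(F_\tau)\ge\mathrm{OPT}(Q)-9\delta=\mathrm{OPT}(Q)-\epsilon$. The total time, including execution, is
$$O(KT^2\ln(T/\delta))+O(n+Q)=O(\epsilon^{-14}\ln\epsilon^{-1})+O(Q).\qquad\square$$

**Remark.** The theorem of Peng et al. [2020] follows whatever positive constant is hidden in their hypothesis $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$. If that hypothesis holds but $Q<Q_0$, then $\ln^2\epsilon^{-1}=O(1)$, so $T$, $Q$ and $n$ are bounded by constants. In constant time we can then try every deterministic policy and keep the one that best predicts the majority labels. By Lemma 2, it is within $2\delta$ of optimal.

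## 4 Conclusion and Future Work

A nearly optimal policy for the BTBP can visit each arm once, and can coordinate the arms using only a price on queries and a counter for the budget. With majority labels as the target, the proof needs only backward induction and tail bounds for independent variables.

We have not optimized the exponent $14$, most of which comes from the grid in Lemma 6. Another question is whether an equally short argument gives constants independent of $B$. Under sharply concentrated priors, one arm may deserve a constant fraction of the budget, and Lemma 5 would need a replacement.

## References

K. J. Arrow, D. Blackwell, and M. A. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17:213–244, 1949.

F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112:236–252, 1985.

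B. N. Bhatt, J. Gehrlein, and K. Valkanova. Optimal dynamic majority-quorum rules: Theory and evidence. arXiv:2610.14391, 2026.

X. Chen, Q. Lin, and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *Journal of Machine Learning Research*, 16:1–46, 2015.

D. P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

S. Ertekin, H. Hirsh, and C. Rudin. Learning to predict the wisdom of crowds. arXiv:1204.3611, 2012.

S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

S. Guha and K. Munagala. Approximation algorithms for budgeted learning problems. In *STOC*, 2007.

S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

W. Hu and P. I. Frazier. Bayes-optimal effort allocation in crowdsourcing: Bounds and index policies. In *AISTATS*, 2016. arXiv:1512.09204.

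A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, pages 1690–1698, 2016.

J. Peng, Y. Qin, Y. Wei, and Y. Zhou. A PTAS for the Bayesian thresholding bandit problem. In *AISTATS*, PMLR 108:2455–2464, 2020.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

X. Zhang and P. I. Frazier. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911, 2021.
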